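# OPTIMAL ALGORITHMS FOR THE DUAL SOLUTION OF A CLASS OF MONOTONE VARIATIONAL INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chen studied the inclusion $0\in A(x)+f(x)$ under the hypothesis that the maximally monotone operator $A$ and the cocoercive operator $f$ have a common zero. For a solvable inclusion, this hypothesis says that the dual solution $v$, the common value of $f$ on the solution set, vanishes. We ask how accurately $v$ can be computed from $N$ evaluations of $f$ when a solution lies within distance $R$ of the starting point. We find the exact worst-case answer for deterministic methods in infinite-dimensional Hilbert spaces. If $f$ is the gradient of an $L$-smooth, $\mu$-strongly convex function, $0\le\mu<L$, the answer is $LR/\theta_N$ for an explicit sequence $\theta_N\ge N+1$. One algorithm attains this bound for all $N$ and all maximally monotone $A$. For $\mu>0$ it also has the least possible worst-case distance to the solution, which extends the information-theoretic exact method from minimization problems to these inclusions. If $f$ is only $\beta$-cocoercive, the answer is $R/(2\beta\sqrt N)$. We also determine how small a violation of the common zero hypothesis can be detected, exactly for cocoercive operators and within a factor $\sqrt2$ for gradients.

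**Keywords.** Monotone variational inclusion problem; Common zero; Dual solution; Resolvent; Exact oracle complexity.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space, $A:H\to2^H$ is maximally monotone, and $f:H\to H$ is cocoercive. We are concerned with the inclusion

$$0\in A(u)+f(u), \tag{1.1}$$

whose solution set $\Gamma$ is assumed to be nonempty. The operator $f$ takes a single value $v$ on $\Gamma$. Up to a sign convention, $v$ solves the dual inclusion of Attouch and Théra [1], and we call it the *dual solution*. If $A$ is the normal cone $N_C$ of a closed subspace $C$, then $v\in C^\perp$ is the Lagrange multiplier of the constraint $u\in C$.

Zhang and Chen [15] carried the subgradient extragradient method of Censor, Gibali and Reich [3] over to (1.1). With $J^A_\lambda=(I+\lambda A)^{-1}$, their basic iteration is

$$\begin{cases} y_k=J^A_{\lambda_k}(x_k-\lambda_kf(x_k)),\\ T_k=\{\omega\in H \mid \langle x_k-\lambda_kf(x_k)-y_k,\ \omega-y_k\rangle\le0\},\\ x_{k+1}=P_{T_k}(x_k-\gamma\eta_k\lambda_kf(y_k)),\end{cases} \tag{1.2}$$

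where $\gamma\in(0,2)$ and $\eta_k$ is chosen adaptively. To ensure that $T_k$ contains $\Gamma$, they assume that

$$A^{-1}(0)\cap f^{-1}(0)\neq\emptyset. \tag{1.3}$$

This hypothesis is equivalent to $v=0$. It is a real restriction: it fails for the LASSO problem used as a test in [15], except for trivial data (see Section 4). This leads to two questions. How accurately can $v$ be computed from $N$ evaluations of $f$? How small a violation of (1.3) can be detected with them?

Exact answers to such questions are known for other quantities.

- For unconstrained smooth convex minimization, the optimized gradient method of Kim and Fessler [9] attains Drori's lower bound [5] on the objective gap.
- In the strongly convex case, the information-theoretic exact method (ITEM) of Taylor and Drori [13] attains the lower bound of [6] on the distance to the solution.
- For composite minimization, where $f$ is a gradient and $A$ is a subdifferential, Jang, Das Gupta and Ryu [8] found the exactly optimal method OptISTA for the objective gap. Upadhyaya, Berg Thomsen, Dieuleveut and Taylor [14] recently extended ITEM to the composite setting.
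- Park and Ryu [12] determined the exact complexity of the fixed-point residual.

Accelerated rates for the sum of a gradient and a monotone Lipschitz operator, without exact constants, were obtained by Chen, Lan and Ouyang [4].

Some of these results give upper bounds for the dual error. For a composite objective $F$ whose smooth part has an $L$-Lipschitz gradient $f$, one has $\|f(y)-v\|^2\le2L(F(y)-\min F)$. The guarantee in [8] therefore gives the error $\sqrt2LR/(N+1)$ after $N+1$ evaluations, where $R$ bounds the initial distance to $\Gamma$. The constant can be improved by examining the potential function of [8], which contains a weighted mean of subgradients similar to the one used below. The lower bounds listed above do not apply to $v$, and we know of no earlier determination of its exact complexity.

Our main result concerns the case where $f$ is the gradient of an $L$-smooth, $\mu$-strongly convex function, $0\le\mu<L$. Put $q=\mu/L$ and

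$$\theta_0=0,\qquad \theta_{k}=\frac{\sqrt{1+\theta_{k-1}^2}+\sqrt{1+q\theta_{k-1}^2}}{1-q}\quad(k\ge1). \tag{1.4}$$

The numbers $\theta_k^2$ are the coefficients of ITEM. We give an algorithm that, after $N$ evaluations of $f$ and $N$ resolvents of $A$, returns $z_N$ and $v_N$ with

$$(1+q\theta_N^2)\,\|z_N-u\|^2+\frac{\theta_N^2}{L^2}\,\|v_N-v\|^2\le\|x_0-u\|^2\qquad(u\in\Gamma). \tag{1.5}$$

The operator $A$ need not be a subdifferential, so saddle-point couplings are allowed. We then show that in infinite dimensions no deterministic method with $N$ evaluations can improve the resulting bound on $\|v_N-v\|$, even with complete knowledge of $A$. For $\mu>0$, the resulting bound on $\|z_N-u\|$ equals the lower bound that [6] proves for $A=0$. Thus an arbitrary maximally monotone term costs no additional gradient evaluations in the worst case. For general cocoercive $f$, a shorter argument shows that the dual error cannot be accelerated beyond $N^{-1/2}$.

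Section 2 fixes the model of computation and the auxiliary facts. Section 3 contains the algorithms and the lower bounds. Section 4 returns to the LASSO problem.

## 2. PRELIMINARIES

**Definition 2.1.** Let $\beta>0$ and $0\le\mu<L$.

- An operator $f:H\to H$ is *$\beta$-cocoercive* if $\langle f(x)-f(y),x-y\rangle\ge\beta\|f(x)-f(y)\|^2$ for all $x,y\in H$. Equivalently, $I-2\beta f$ is nonexpansive.
- A differentiable function $h:H\to\mathbb R$ belongs to $\mathcal F_{\mu,L}$ if $h-\frac\mu2\|\cdot\|^2$ is convex and $\nabla h$ is $L$-Lipschitz.

**Definition 2.2.** An *$N$-evaluation method* is a deterministic procedure that is given $x_0$, the constants describing the class of problems, and the whole operator $A$. It chooses points $x_1,\dots,x_N$ one at a time and then returns an output. After choosing $x_k$ it learns $f(x_k)$, and also $h(x_k)$ if the class consists of gradients $f=\nabla h$. Each choice, and the output, may depend arbitrarily on everything learned so far.

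For $\varepsilon>0$, such a method is an *$\varepsilon$-test* for a class if, on every problem in the class, it answers "yes" when (1.3) holds and "no" when $\|v\|\ge\varepsilon$.

**Lemma 2.1.** *Let $f$ be cocoercive and $\Gamma\ne\emptyset$. Then $f$ takes a single value $v$ on $\Gamma$, and (1.3) holds if and only if $v=0$.*

*Proof.* For $u,u'\in\Gamma$, monotonicity of $A$ gives $\langle f(u)-f(u'),u-u'\rangle\le0$. Hence $f(u)=f(u')$ by cocoercivity. A common zero belongs to $\Gamma$, so (1.3) implies $v=0$. Conversely, if $v=0$, every point of $\Gamma$ is a common zero. $\square$

The next two lemmas are standard.

**Lemma 2.2.** [2, Chapter 18] *Let $h\in\mathcal F_{\mu,L}$ and $\varphi=h-\frac\mu2\|\cdot\|^2$. Then $\nabla h$ is $1/L$-cocoercive, and for all $x,y\in H$,*

$$\varphi(x)\ge\varphi(y)+\langle\nabla\varphi(y),x-y\rangle+\frac{\|\nabla\varphi(x)-\nabla\varphi(y)\|^2}{2(L-\mu)}. \tag{2.1}$$

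**Lemma 2.3.** [2, Chapters 12 and 16] *Let $\psi:H\to\mathbb R$ be continuous and convex, and let*

$$\widehat\psi(x)=\min_{w\in H}\Big\{\psi(w)+\tfrac12\|x-w\|^2\Big\}$$

*be its Moreau envelope. Then $\widehat\psi\in\mathcal F_{0,1}$. The minimizer $w$ is unique, it is characterized by $x-w\in\partial\psi(w)$, and $\nabla\widehat\psi(x)=x-w$.*

With $\theta_k$ as in (1.4), we write

$$r_k=\sqrt{1+\theta_k^2},\quad s_k=\sqrt{1+q\theta_k^2}\quad(k\ge0),\qquad \tau_k=\frac{\theta_{k-1}^2}{2\theta_k},\quad\sigma_k=\theta_k-\tau_k\quad(k\ge1).$$

**Lemma 2.4.** *For $k\ge1$, we have $\theta_k\ge k+1$, $\theta_{k+1}\ge\theta_k/(1-\sqrt q)$, and*

$$(1-q)\theta_k^2-\theta_{k-1}^2=2\theta_ks_{k-1}, \tag{2.2}$$

$$s_k=s_{k-1}+q\theta_k, \tag{2.3}$$

$$1+\frac{\theta_{k-1}^2s_k}{\theta_k}=r_{k-1}s_{k-1}, \tag{2.4}$$

$$\sigma_k^2-\tau_k^2=\theta_k^2-\theta_{k-1}^2,\qquad\sigma_k>\tau_{k+1}>0. \tag{2.5}$$

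*Proof.* From (1.4) we get $\theta_1\ge2$, $\theta_{k+1}\ge\theta_k+1$ and $(1-q)\theta_{k+1}\ge(1+\sqrt q)\theta_k$. These give the growth estimates.

We have $r_{k-1}+s_{k-1}=(1-q)\theta_k$ and $r_{k-1}^2-s_{k-1}^2=(1-q)\theta_{k-1}^2$. Hence $r_{k-1}-s_{k-1}=\theta_{k-1}^2/\theta_k$, and subtraction gives (2.2). By (2.2),

$$(s_{k-1}+q\theta_k)^2=1+q\theta_{k-1}^2+q\big((1-q)\theta_k^2-\theta_{k-1}^2\big)+q^2\theta_k^2=s_k^2,$$

which is (2.3). Consequently, the left side of (2.4) equals

$$1+q\theta_{k-1}^2+s_{k-1}(r_{k-1}-s_{k-1})=r_{k-1}s_{k-1}.$$

Finally, $\sigma_k^2-\tau_k^2=\theta_k^2-2\theta_k\tau_k$, and $\sigma_k>\theta_k/2>\tau_{k+1}$ because $\{\theta_k\}$ is strictly increasing. $\square$

## 3. ALGORITHMS AND THE COMPLEXITY ANALYSIS

Fix $x_0\in H$ and $R>0$. Our two classes of problems are given by the first condition below together with one of the other two.

**Condition (C1)** The operator $A$ is maximally monotone, and some $u\in\Gamma$ satisfies $\|x_0-u\|\le R$.

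**Condition (C2)** $f=\nabla h$ with $h\in\mathcal F_{\mu,L}$ and $0\le\mu<L$.

**Condition (C3)** $f$ is $\beta$-cocoercive with $\beta>0$.

### 3.1. The algorithm for gradients and its convergence analysis

The following algorithm uses neither $R$ nor the total number of iterations.

---

**Algorithm 1** The accelerated primal-dual resolvent algorithm

**Initialization:** Put $y_0=z_0=x_0$, $a_0=v_0=0$ and $k=1$.

**Iterative Steps:**

**Step 1.** Compute
$$x_k=z_{k-1}+\frac{\theta_{k-1}^2}{(1-q)\theta_k^2}\,(y_{k-1}-z_{k-1}). \tag{3.1}$$

**Step 2.** With $\lambda_k=\sigma_k/(Ls_k)$, compute
$$t_k=\frac1{s_k}\Big(s_{k-1}z_{k-1}+q\theta_kx_k-\frac{\theta_k}{L}f(x_k)-\frac{\tau_k}{L}a_{k-1}\Big),$$
$$z_k=J^A_{\lambda_k}(t_k),\qquad a_k=\frac{t_k-z_k}{\lambda_k},\qquad y_k=x_k-\frac{f(x_k)+a_k}{L}. \tag{3.2}$$

**Step 3.** Compute
$$v_k=\frac{\theta_{k-1}^2v_{k-1}+\tau_k^2a_{k-1}-\sigma_k^2a_k}{\theta_k^2}. \tag{3.3}$$

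**Step 4.** Increase $k$ by one and return to Step 1.

---

For $A=0$, the points $x_k$ and $z_k$ are those of ITEM [13]. In general, $a_k\in A(z_k)$ for $k\ge1$. When $L=1$, Step 2 says that $(z_k,a_k)$ is the unique point of the graph of $A$ such that

$$s_kz_k+\sigma_ka_k=s_{k-1}z_{k-1}-\tau_ka_{k-1}-\theta_k\big(f(x_k)-qx_k\big). \tag{3.4}$$

The next lemma combines the inequalities (2.1) with the weights used in the analysis of ITEM.

**Lemma 3.1.** *Assume Condition (C2) with $L=1$, $h(0)=0$ and $f(0)=0$. Then there are numbers $\Delta_k\ge0$ such that, for all $k\ge1$,*

$$\theta_k^2\Delta_k+\|s_kz_k+\sigma_ka_k\|^2\le\theta_{k-1}^2\Delta_{k-1}+\|s_{k-1}z_{k-1}-\tau_ka_{k-1}\|^2. \tag{3.5}$$

*Proof.* Let $\varphi=h-\frac q2\|\cdot\|^2$, and for $k\ge0$ put

$$g_k=\nabla\varphi(x_k)=f(x_k)-qx_k,\qquad w_k=(1-q)x_k-g_k,\qquad\Delta_k=(1-q)\varphi(x_k)-\tfrac12\|g_k\|^2.$$

After multiplication by $1-q$, inequality (2.1) for the pair $(x_i,x_k)$ becomes

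$$\Delta_i\ge\Delta_k+\langle g_k,w_i-w_k\rangle.$$

Either point may be replaced by the origin, where the three corresponding quantities vanish. Therefore

$$0\le\Delta_k\le\langle g_k,w_k\rangle,\qquad\Delta_k-\Delta_{k-1}\le\langle g_k,w_k-w_{k-1}\rangle.$$

Multiplying the two upper bounds by $\theta_k^2-\theta_{k-1}^2$ and $\theta_{k-1}^2$, respectively, and adding, we get

$$\theta_k^2\Delta_k-\theta_{k-1}^2\Delta_{k-1}\le\langle g_k,\ \theta_k^2w_k-\theta_{k-1}^2w_{k-1}\rangle. \tag{3.6}$$

We have $\theta_0=0$, and $y_{k-1}=w_{k-1}-a_{k-1}$ for $k\ge2$. So (3.1) and (2.2) give, for all $k\ge1$,

$$(1-q)\theta_k^2x_k=2\theta_ks_{k-1}z_{k-1}+\theta_{k-1}^2(w_{k-1}-a_{k-1}).$$

With $d_k=s_{k-1}z_{k-1}-\tau_ka_{k-1}$, this reads

$$\theta_k^2w_k-\theta_{k-1}^2w_{k-1}=2\theta_kd_k-\theta_k^2g_k.$$

Hence the right side of (3.6) equals $\|d_k\|^2-\|d_k-\theta_kg_k\|^2$. By (3.4), $d_k-\theta_kg_k=s_kz_k+\sigma_ka_k$, and (3.5) follows. $\square$

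**Theorem 3.1.** *Assume Conditions (C1) and (C2). Then the sequences generated by Algorithm 1 satisfy (1.5) for every $N\ge1$ and every $u\in\Gamma$. In particular,*

$$\|v_N-v\|\le\frac{LR}{\theta_N}\le\frac{LR}{N+1}. \tag{3.7}$$

*If $\mu>0$, the unique solution $u$ satisfies*

$$\|z_N-u\|\le\frac R{\sqrt{1+q\theta_N^2}}. \tag{3.8}$$

*Proof.* Dividing $A$ and $h$ by $L$, we may take $L=1$. Fix $u\in\Gamma$, and replace $A$, $h$ and $x_0$ by

$$A(u+\cdot)+v,\qquad h(u+\cdot)-h(u)-\langle v,\cdot\rangle,\qquad x_0-u.$$

For $k\ge1$, this subtracts $u$ from $x_k,y_k,z_k$, adds $v$ to $a_k$, and subtracts $v$ from $v_k$. Indeed, (3.1) and the formula for $y_k$ are preserved by these shifts. So is (3.4), by (2.3) and $\sigma_k=\theta_k-\tau_k$, and so is (3.3), by (2.5). The values $a_0$ and $v_0$ play no role, since $\tau_1=\theta_0=0$.

We may thus assume that $u=v=0$ and $h(0)=0$. Then $0\in A(0)$, so $\langle a_k,z_k\rangle\ge0$ for $k\ge1$. It follows that

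$$\|s_kz_k+\sigma_ka_k\|^2\ge s_k^2\|z_k\|^2+\sigma_k^2\|a_k\|^2,$$

$$\|s_kz_k-\tau_{k+1}a_k\|^2\le s_k^2\|z_k\|^2+\tau_{k+1}^2\|a_k\|^2.$$

Insert these bounds in (3.5) and sum over $k=1,\dots,N$. Since $\Delta_N\ge0$, we obtain

$$s_N^2\|z_N\|^2+\sum_{k=1}^N\omega_k\|a_k\|^2\le\|x_0\|^2, \tag{3.9}$$

where $\omega_k=\sigma_k^2-\tau_{k+1}^2$ for $k<N$ and $\omega_N=\sigma_N^2$. By (2.5), these weights are positive and

$$\sum_{k=1}^N\omega_k=\sum_{k=1}^N(\sigma_k^2-\tau_k^2)=\theta_N^2.$$

By (3.3), $\theta_N^2v_N=-\sum_{k=1}^N\omega_ka_k$. Convexity of the squared norm gives $\theta_N^2\|v_N\|^2\le\sum_{k=1}^N\omega_k\|a_k\|^2$. Together with (3.9), this proves (1.5), and (3.7) and (3.8) follow. $\square$

**Remark 3.1.** The passage from $s_kz_k+\sigma_ka_k$ to $s_kz_k-\tau_{k+1}a_k$ is a reflection of Peaceman–Rachford type [10] with two different parameters. Because of it, the proof needs only the inequalities $\langle a_k+v,z_k-u\rangle\ge0$, and no function values associated with $A$.

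### 3.2. The matching lower bounds

We follow the resisting oracle approach of Nemirovsky and Yudin [11]. As in [5, 6], the hard function reveals one new direction per evaluation. The additional ingredient is a support function in the directions normal to the constraint, which conceals the multiplier even from evaluations at infeasible points.

By translation and scaling, we assume in this subsection that $x_0=0$ and $L-\mu=1$. Thus $L(1-q)=1$ and $\mu=qL$. Let $N,n\ge1$ and $\dim H\ge2N+n$. Fix an $n$-dimensional subspace $E$, and put $C=E^\perp$.

Given $\rho>0$, define positive numbers $c_1,\dots,c_N$ by

$$\frac{r_{k-1}s_{k-1}}{\theta_k^2}\,c_k^2=\frac{s_{k+1}}{\theta_{k+1}}\,c_{k+1}^2\quad(1\le k<N),\qquad\sum_{k=1}^Nc_k^2=\rho^2. \tag{3.10}$$

Then

$$c_1^2+\dots+c_k^2=r_{k-1}s_{k-1}c_k^2\qquad(1\le k\le N). \tag{3.11}$$

This is clear for $k=1$. If it holds for some $k<N$, then by (3.10) the next partial sum is $(1+\theta_k^2s_{k+1}/\theta_{k+1})c_{k+1}^2$, and (2.4) completes the induction.

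For $1\le k\le N$, put

$$\delta_k=\frac{Ls_{k-1}c_k}{\theta_k},\qquad\gamma_k=\frac{Ls_kc_k}{\theta_k}=\delta_k+\mu c_k.$$

By (2.3) and (1.4), $\theta_k-s_k=r_{k-1}$, so $Lc_k-\gamma_k=Lr_{k-1}c_k/\theta_k$. Hence (3.10) and (3.11) give

$$\delta_k(Lc_k-\gamma_k)=L\gamma_{k+1}c_{k+1}\quad(k<N),\qquad\delta_N(Lc_N-\gamma_N)=\frac{L^2\rho^2}{\theta_N^2}. \tag{3.12}$$

Let $e_1,\dots,e_N\in C$ be orthonormal, and write $w^j=\langle w,e_j\rangle$. Use the convention $\gamma_{N+1}w^{N+1}=0$, and define the affine functions

$$\ell_k(w)=-\sum_{j<k}(\mu c_jw^j+\delta_j\gamma_j)-\gamma_kw^k\qquad(1\le k\le N+1).$$

They satisfy

$$\ell_{k+1}(w)-\ell_k(w)=\delta_k(w^k-\gamma_k)-\gamma_{k+1}w^{k+1}\qquad(1\le k\le N). \tag{3.13}$$

Let $K\subset E$ be a nonempty finite set, and let $\chi(w)=\max_{p\in K}\langle p,w\rangle$. For $1\le k\le N$ and $p\in K$, put

$$\psi_k=\max_{j\le k}\ell_j+\chi,\qquad\Psi_p=\max\{\psi_N,\ \ell_{N+1}+\langle p,\cdot\rangle\},\qquad h_p=\widehat{\Psi_p}+\frac\mu2\|\cdot\|^2.$$

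By Lemma 2.3, $h_p\in\mathcal F_{\mu,L}$. The function $\psi_k$ depends neither on $p$ nor on $e_{k+1},\dots,e_N$.

**Lemma 3.2.** *Let $p\in K$ and $\bar u=\sum_{k=1}^Nc_ke_k$.*

(i) *If $1\le k\le N$ and $x$ is orthogonal to $e_k,\dots,e_N$, then $\widehat{\Psi_p}$ and $\widehat{\psi_k}$ have the same value and the same gradient at $x$.*

(ii) *If $\xi\in E$ satisfies*

$$\langle p-p',\,p-\xi\rangle\le\frac{L^2\rho^2}{\theta_N^2}\quad\text{for all }p'\in K, \tag{3.14}$$

*then $\nabla h_p(\bar u+\xi)=p+\mu\xi$.*

*Proof.* (i) Let $w$ minimize $\psi_k+\frac12\|x-\cdot\|^2$. Then

$$x-w\in\partial\psi_k(w)\subset\operatorname{conv}\{\nabla\ell_1,\dots,\nabla\ell_k\}+\operatorname{conv}K.$$

Taking inner products with $e_k,\dots,e_N$, we find that $0\le w^k\le\gamma_k$ and $w^j=0$ for $k<j\le N$. By (3.13),

$$\ell_k(w)\ge\ell_{k+1}(w)\ge\dots\ge\ell_{N+1}(w).$$

Also $\langle p,w\rangle\le\chi(w)$, so $\Psi_p(w)=\psi_k(w)$. Since $\Psi_p\ge\psi_k$ everywhere, $w$ also minimizes $\Psi_p+\frac12\|x-\cdot\|^2$, with the same minimum. Lemma 2.3 gives the claim.

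(ii) Put $w=L\bar u+\xi-p$, so that $w^k=Lc_k$. By (3.12) and (3.13),

$$\ell_1(w)=\dots=\ell_N(w)=\ell_{N+1}(w)-\frac{L^2\rho^2}{\theta_N^2}.$$

By (3.14),

$$\chi(w)-\langle p,w\rangle=\max_{p'\in K}\langle p'-p,\xi-p\rangle\le\frac{L^2\rho^2}{\theta_N^2}.$$

Thus $\Psi_p(w)=\ell_{N+1}(w)+\langle p,w\rangle$, and the slope $-\mu\bar u+p$ of this affine minorant belongs to $\partial\Psi_p(w)$. Since $L=1+\mu$, this slope equals $(\bar u+\xi)-w$. By Lemma 2.3, it is the gradient of $\widehat{\Psi_p}$ at $\bar u+\xi$. Adding $\mu(\bar u+\xi)$ proves (ii). $\square$

**Lemma 3.3.** *Fix $A$, $\rho$, $K$ and an $N$-evaluation method. The vectors $e_1,\dots,e_N$ can be chosen so that the method returns the same output on all the problems $(A,h_p)$, $p\in K$.*

*Proof.* Run the method. When it chooses $x_k$, select a unit vector $e_k\in C$ orthogonal to $e_1,\dots,e_{k-1}$ and to $x_1,\dots,x_k$. This is possible because $\dim C\ge2N$. Answer with the value and the gradient of $\widehat{\psi_k}+\frac\mu2\|\cdot\|^2$ at $x_k$.

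At the end, each $x_k$ is orthogonal to $e_k,\dots,e_N$. By Lemma 3.2(i), the answers given are those of $h_p$ for every $p\in K$. $\square$

**Theorem 3.2.** *Let $N,n\ge1$ and $\dim H\ge2N+n$, and consider the class of problems satisfying Conditions (C1) and (C2).*

(i) *For every $N$-evaluation method with output in $H$, there is a problem in the class on which its output $y$ satisfies*

$$\|y-v\|\ge\sqrt{\frac n{n+1}}\ \frac{LR}{\theta_N}.$$

*Here $A$ can be taken to be the normal cone of a fixed closed affine subspace of codimension $n$.*

(ii) *If $\mu>0$, then for every such method there is a problem in the class, with $A=0$, on which its output $y$ satisfies*

$$\|y-u\|\ge\frac R{\sqrt{1+(1+1/n)\,q\theta_N^2}}.$$

(iii) *No $N$-evaluation method is an $\varepsilon$-test for the class if $\varepsilon\le\sqrt2LR/\theta_N$.*

*Proof.* For $\alpha>0$, let $K$ consist of the $n+1$ vertices of a regular simplex in $E$ with centre $0$ and circumradius $\alpha$. For distinct $p,p'\in K$,

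$$\langle p-p',p\rangle=(1+1/n)\alpha^2. \tag{3.15}$$

For any $y\in H$, the mean of $\|y-p\|^2$ over $p\in K$ is $\|y\|^2+\alpha^2$. Hence

$$\max_{p\in K}\|y-p\|\ge\alpha. \tag{3.16}$$

(i) Take $A=N_C$, $\rho=R$ and $\alpha=\sqrt{n/(n+1)}\,LR/\theta_N$. By (3.15), condition (3.14) holds with $\xi=0$, so $\nabla h_p(\bar u)=p$. We have $\bar u\in C$, $N_C(\bar u)=E$ and $\|\bar u\|=R$. Therefore $(A,h_p)$ belongs to the class and has dual solution $p$. Now apply Lemma 3.3 and (3.16).

(ii) Let $d$ be the asserted lower bound. Take $A=0$, $\alpha=\mu d$ and $\rho^2=(1+1/n)q\theta_N^2d^2$. For $\xi=-p/\mu$ and $p'\neq p$,

$$\langle p-p',p-\xi\rangle=\frac L\mu\Big(1+\frac1n\Big)\mu^2d^2=\frac{L^2\rho^2}{\theta_N^2}.$$

By Lemma 3.2(ii), the solution of $(0,h_p)$ is $\bar u-p/\mu$. Its squared norm is $\rho^2+d^2=R^2$. Lemma 3.3 and (3.16), applied to $\mu(\bar u-y)$, show that the error is at least $d$ for some $p$.

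(iii) Use the construction in (i) with $n=1$. Then $K=\{p,-p\}$ and $\|p\|=LR/(\sqrt2\,\theta_N)$. The problems

$$\big(N_C,\ h_{p}+\langle p,\cdot\rangle\big),\qquad\big(N_C,\ h_{-p}+\langle p,\cdot\rangle\big)$$

both have the solution $\bar u$, and their dual solutions are $2p$ and $0$. The same fixed linear function has been added to both, so the proof of Lemma 3.3 still makes them indistinguishable. Since $\|2p\|=\sqrt2LR/\theta_N$, the claim follows from Lemma 2.1. $\square$

**Corollary 3.1.** *Let $H$ be infinite-dimensional and $N\ge1$. Below, the minima are over $N$-evaluation methods with output $y$, and the suprema are over problems satisfying Conditions (C1) and (C2). Then*

$$\min\,\sup\|y-v\|=\frac{LR}{\theta_N},$$

*and, if $\mu>0$,*

$$\min\,\sup\|y-u\|=\frac R{\sqrt{1+q\theta_N^2}}.$$

*Algorithm 1 attains both values for all $N$ simultaneously. An $\varepsilon$-test with $N$ evaluations exists if $\varepsilon>2LR/\theta_N$, and does not exist if $\varepsilon\le\sqrt2LR/\theta_N$.*

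*Proof.* Combine Theorems 3.1 and 3.2, and let $n\to\infty$. For the test, answer "yes" exactly when $\|v_N\|\le LR/\theta_N$. By (3.7), this answer is correct if $v=0$ and if $\|v\|>2LR/\theta_N$. $\square$

**Remark 3.2.** The lower bound $R/\sqrt{1+q\theta_N^2}$ is due to Drori and Taylor [6], and we included its proof because it comes from the same construction. What is new for the distance to the solution is that this value is attained with an arbitrary maximally monotone $A$. We have not determined the exact constant, between $\sqrt2$ and $2$, in the threshold for tests under Condition (C2).

### 3.3. Cocoercive operators

For the class of operators considered in [15], both questions have exact answers. An optimal method is the forward-backward iteration with step size $2\beta$, followed by an average of its dual variables. Starting from $z_0=x_0$, it reads

$$\begin{cases}t_k=z_{k-1}-2\beta f(z_{k-1}),\\ z_k=J^A_{2\beta}(t_k),\qquad a_k=(t_k-z_k)/(2\beta),\\ v_k=-(a_1+\dots+a_k)/k.\end{cases} \tag{3.17}$$

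The lower bound uses a shift operator, as in [12], whose last step is sent in the direction normal to the constraint.

**Theorem 3.3.** *Let $N\ge1$. Under Conditions (C1) and (C3), iteration (3.17) satisfies*

$$\|v_N-v\|\le\frac R{2\beta\sqrt N}. \tag{3.18}$$

*If $\dim H\ge2N+1$, then no $N$-evaluation method has a smaller worst-case error on this class, and an $\varepsilon$-test with $N$ evaluations exists if and only if $\varepsilon>R/(\beta\sqrt N)$.*

*Proof.* Let $u$ be as in (C1). The operator $T=I-2\beta f$ is nonexpansive, and

$$Tz_{k-1}-Tu=(z_k-u)+2\beta(a_k+v).$$

Since $\langle z_k-u,a_k+v\rangle\ge0$, we obtain

$$\|z_k-u\|^2+4\beta^2\|a_k+v\|^2\le\|z_{k-1}-u\|^2.$$

Summation and convexity give (3.18). A test for $\varepsilon>R/(\beta\sqrt N)$ is obtained as in Corollary 3.1.

For the lower bounds, take $x_0=0$. Fix a unit vector $e$, and put $C=\{e\}^\perp$, $A=N_C$ and $c=R/\sqrt N$. For orthonormal $e_1,\dots,e_N\in C$, define

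$$T_\pm x=ce_1+\sum_{j<N}\langle x,e_j\rangle e_{j+1}\mp\langle x,e_N\rangle e,\qquad f_\pm=\frac{I-T_\pm+ce}{2\beta}.$$

The operators $T_\pm$ are nonexpansive, so $f_\pm$ are $\beta$-cocoercive. The point $u=c(e_1+\dots+e_N)$ lies in $C$, has norm $R$, and satisfies $T_\pm u=u\mp ce$. Hence $u$ solves both problems, and their dual solutions are

$$f_+(u)=\frac c\beta\,e,\qquad f_-(u)=0.$$

If $k\le N$ and $x$ is orthogonal to $e_k,\dots,e_N$, then $f_+(x)=f_-(x)$, and this value does not depend on $e_{k+1},\dots,e_N$. Choosing the vectors $e_k$ as in Lemma 3.3 therefore forces the same output on both problems. The two dual solutions are at distance $R/(\beta\sqrt N)$ and one of them is zero, which proves both lower bounds. $\square$

## 4. AN EXAMPLE

**Example 4.1.** Let $M$ be a nonzero matrix, $b$ a vector and $\kappa>0$. The LASSO problem

$$\min_x\ \tfrac12\|Mx-b\|^2+\kappa\|x\|_1$$

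is (1.1) with $A=\kappa\,\partial\|\cdot\|_1$ and $f(x)=M^T(Mx-b)$. Here $A^{-1}(0)=\{0\}$, so (1.3) holds only if $M^Tb=0$. Apart from this case, the experiment in [15] lies outside the hypotheses of the convergence theorems of that paper.

Theorem 3.1 applies for all $b$, with $\mu=0$ and $L=\|M\|^2$. Every solution $u$ satisfies

$$\kappa\|u\|\le\kappa\|u\|_1=\langle-v,u\rangle=\langle b-Mu,Mu\rangle\le\tfrac14\|b\|^2.$$

Starting Algorithm 1 at $x_0=0$ therefore gives

$$\|v_N-v\|\le\varepsilon_N:=\frac{\|M\|^2\|b\|^2}{4\kappa\,\theta_N}.$$

If a solution has a nonzero $i$-th coordinate, then the $i$-th coordinate of $v$ has absolute value $\kappa$. Consequently, whenever the $i$-th coordinate of $v_N$ has absolute value less than $\kappa-\varepsilon_N$, the $i$-th coordinate of every solution is zero. This is a safe elimination rule in the sense of El Ghaoui, Viallon and Rabbani [7]. The optimality in Corollary 3.1 refers to the whole class given by (C1) and (C2), and we do not claim it for the subclass of LASSO problems.
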